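# Regret Minimization with Arbitrarily Long Options and a Covering Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Known regret bounds for learning with options grow with a time scale of the problem, such as the duration of the options, the diameter or the bias span. These quantities can be exponential in the number of states. We show that overlap between options can remove all of them, and we determine the price. We assume that the learner is given one policy over options that covers the reachable transitions and returns to the initial state in an unknown time $C$. Regret is measured in expectation against the best $T$-step policy over options, with $T$ known.

For Markov options with $S_{\rm in}$ inner states and $S_{\mathcal O}$ starting states, the minimax regret is $\widetilde\Theta\big((C S_{\rm in}^2S_{\mathcal O}^2T^2)^{1/3}\big)$ after a polynomial burn-in. The lower bound requires $S_{\rm in}\gtrsim\log T$, $S_{\mathcal O}\ge2$ and $C\gtrsim S_{\rm in}+S_{\mathcal O}$. The upper bound holds for any number of options of any duration.

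The Markov property of the options determines the rate. When $C$ and the numbers of states and actions are at most $\log^3T$, the minimax exponent of $T$ is $1/2$ for primitive actions, $2/3$ for Markov options, $8/9$ for options that can read a timer, and $1$ for history-dependent options.

## 1 Introduction

An option [1] lets an agent commit to a behavior for a long time. A long option is therefore expensive to try, and one call may use up the agent's whole lifetime. On the other hand, a long option is made of primitive transitions that other, shorter options also use. It is natural to hope that an agent can learn on the time scale of its fast options and then act on the time scale of its slow ones. This paper asks when that is possible.

Fruit and Lazaric [2] bounded the regret of SUCRL, which treats each option as an atomic action of a semi-Markov decision process (SMDP) and needs the tail parameters of its duration and reward. Fruit, Pirotta, Lazaric and Brunskill [3] removed this requirement with FSUCRL, which uses the Markov chain inside each option. Their bound depends on durations, on condition numbers, and on the smallest stationary probability $\mu^*$ of an inner state. They saw learning succeed with $\mu^*$ below $10^{-9}$ and attributed this to overlap between options, which their analysis does not capture. They also noted that their optimistic planner cannot recognize when one option is informative about another [3, App. F.2].

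Later guarantees also depend on a time scale. The episodic bounds of [4] grow with the horizon, and the convergence rates of [7] grow with the span of the optimal values. The best average-reward algorithms [5, 6] can be run on the MDP whose states are pairs (state, running option), and they then pay for the bias span of that MDP. Horizon-free bounds [8, 9] count full-length episodes, whereas here all learning must take place within a small part of one trajectory.

In this paper we replace all these time scales by the cover time $C$ of a single policy, which we call a *scout*. The learner is given the scout but not $C$, and it competes with the best $T$-step policy over options. When $C$ and the numbers of states and actions are at most $\log^3T$, the minimax regret is as follows.

| Options | What an option can read | Minimax regret |
|---|---|---|
| primitive actions (classical) | nothing | $T^{1/2+o(1)}$ |
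| Markov | the state | $T^{2/3+o(1)}$ |
| timed | the state and the time since the call | $T^{8/9+o(1)}$ |
| general | the history since the call | $\Theta(T)$ |

For Markov options, the class studied in [3], our bounds also match in $C$ and in the sizes of the options, up to a logarithm, over the range stated in Thm. 2. In the same setting, every learner that uses only the SMDP view has linear worst-case regret. If the learner can reset, it can build its own scout.

## 2 Preliminaries

**MDPs with options.** The MDP has $S$ states, $A$ actions, an initial state $s_0$, an unknown kernel $p$, and rewards in $[0,1]$ with unknown means $r$. An option $o$ has a starting state $s_o$, a set $\mathcal S_o\ni s_o$ of inner states where it may act, a deterministic policy $\pi_o$, and a termination probability $\beta_o$ that is applied after each step. We distinguish three classes.

- An option is *Markov* if $\pi_o$ and $\beta_o$ depend only on the current state.
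- It is *timed* if they may also depend on the number of steps since the call. Timeouts, action sequences and finite-horizon policies are examples.
- It is *general* if they may depend on all states visited since the call.

The finite set $\mathcal O$ of options is known. Its starting states are called *decision states*, and they include $s_0$. We assume that a call to $o$ can continue only in $\mathcal S_o$ and can stop only in a decision state. Calls cannot be interrupted, and they need not terminate. Let $S_{\mathcal O}$ be the number of decision states and let $S_{\rm in}=\max_o|\mathcal S_o|$. Both are at most $S$.

**Regret.** Let $V_n$ be the largest expected reward that a policy over options can collect in its first $n$ primitive steps from $s_0$. The policy may use the model, the time and the history. For a learner $\mathfrak A$ that knows $T$, we define
$$\Delta(\mathfrak A,T)=V_T-\mathbb E\Big[\sum_{t<T}r_t\Big].$$
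If $\rho^*_{\mathcal O}$ is the optimal gain over options, the expected regret against $T\rho_{\mathcal O}^*$ equals $\Delta(\mathfrak A,T)+(T\rho_{\mathcal O}^*-V_T)$. The second term does not depend on the learner, and it is paid even when the model is known.

**Overlap.** A pair $(s,a)$ or a transition $(s,a,s')$ is *relevant* if some policy over options, started at $s_0$, uses it with positive probability.

**Assumption 1.** *The learner is given a policy over options, the scout. There is an unknown integer $C$ with the following property. When the scout is run from $s_0$, then given any history, each of the following events has probability at least $1/2$ during the next $C$ steps: **1)** a given relevant transition occurs; **2)** a call ends in $s_0$.*

This is the covering length of [14], applied to transitions, together with a return condition. It forces every relevant transition to have probability at least $1/(2C)$. Options that the scout does not call may still last exponentially long, as they do in Sect. 5. App. A discusses the assumption further.

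Throughout, $\ell=\log(4S^2AT^3)$, and $c,c'$ denote positive absolute constants.

## 3 Learning Long Options from Short Ones

### 3.1 Sensitivity of Options to Relative Errors

Condition numbers arise when errors in $p$ are measured in a norm. A scout gives more, because it estimates every entry of $p$ to a small relative error. We say that $p'$ is *$\varepsilon$-close* to $p$ if
$$|p(s'|s,a)-p'(s'|s,a)|\le\varepsilon\min\{p(s'|s,a),\,p'(s'|s,a)\}$$
for every relevant $(s,a)$ and every $s'$. Close kernels have the same relevant transitions, so the relation is symmetric. Define
$$\kappa=\begin{cases}S_{\rm in}S_{\mathcal O}&\text{for Markov options,}\\[2pt] (S_{\rm in}S_{\mathcal O}T\ell^2)^{1/3}&\text{for timed options.}\end{cases}\tag{1}$$

**Lemma 1.** *Let the options be Markov or timed, let $p'$ be $\varepsilon$-close to $p$, and let $n\le T$. The optimal $n$-step policy over options computed by backward induction for $(p',r)$ collects at least $V_n-108\,\varepsilon\kappa T-4$ in $(p,r)$.*

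Stability under relative errors is known for stationary distributions [10], for discounted values [11], and for finite-horizon values of stationary policies [8, Lem. 5]. The closest result is that of Zhou, Zhang, Fazel and Du [9]. For a flat MDP with total reward at most one, they bound the expected sum of absolute one-step deviations of the optimal value by $2S$. Applied to pairs (state, option), such a bound grows with the number of options. We use an estimate of the same kind twice, once inside calls and once across calls, which removes that dependence.

Inside a timed option this estimate is unavailable, because the policy changes at every step. There we use the following inequality.

**Lemma 2.** *Let $P,P'$ be Markov kernels on a finite directed acyclic graph with $N$ non-terminal nodes, with $|P-P'|\le\varepsilon\min\{P,P'\}$ entrywise. Let $q,q'$ be their probabilities of ending in a given set of terminal nodes from a given node. Then either $q=q'=0$ or*
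$$\big|\log^{1/3}(1/q)-\log^{1/3}(1/q')\big|\le\varepsilon(N/3)^{1/3}.$$

The exponent $1/3$ was discovered by Braverman, Garg and Zamir [12] for narrow branching programs that read a nearly fair coin. We need arbitrary kernels and rare events, so we give a direct proof. Its use of two potentials is modeled on the overhang argument of [13]. Both lemmas are proved in App. B.

### 3.2 Scouting and Committing

Let $N_t(s,a,s')$ count the occurrences of a transition during the first $t$ steps, and let $m_t$ be the smallest *nonzero* count.

> **Algorithm STC (scout, then commit).** Input: $T$, $\mathcal O$, the scout.
>
> 1. Run the scout until the first time $\sigma$ at which a call ends in $s_0$ and $\sigma^2m_\sigma\ge\kappa^2T^2\ell$.
> 2. Form the empirical kernel $\widehat p$ and the empirical mean rewards $\widehat r$.
> 3. Compute the optimal $(T-\sigma)$-step policy over options for $(\widehat p,\widehat r)$ by backward induction, and follow it.

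If the test never succeeds, we set $\sigma=T$. If step 3 requires a pair that was never played, the algorithm acts arbitrarily. The test compares the time already spent with the loss $\kappa T\sqrt{\ell/m_\sigma}$ predicted by Lem. 1. The running time is polynomial in $S$, $A$, $|\mathcal O|$ and $T$.

## 4 Theoretical Analysis

The upper bound is proved in App. C and the lower bounds in App. D.

**Theorem 1.** *Let the options be Markov or timed, and let Asm. 1 hold. If $\kappa T\ge64C^{3/2}\ell$, then $\Delta(\mathrm{STC},T)\le c\,(C\kappa^2T^2\ell)^{1/3}$. Consequently, for every $T$,*
$$\Delta(\mathrm{STC},T)=\begin{cases}\widetilde O\big(C^{1/3}(S_{\rm in}S_{\mathcal O})^{2/3}\,T^{2/3}+C^{3/2}\big)&\text{for Markov options,}\\[2pt] \widetilde O\big(C^{1/3}(S_{\rm in}S_{\mathcal O})^{2/9}\,T^{8/9}+C^{3/2}\big)&\text{for timed options.}\end{cases}$$

In the lower bounds, a *family* is a finite set of MDPs that share their states, actions, options and scout. The learner may know the family and $C$.

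**Theorem 2.** *Let $S_{\rm in}\ge c\log T$, $S_{\mathcal O}\ge2$, $C\ge c(S_{\rm in}+S_{\mathcal O})$ and $T\ge cC(S_{\rm in}S_{\mathcal O})^2$. There is a family with Markov options of at most these sizes, satisfying Asm. 1 with this $C$, on which every learner has worst-case regret at least*
$$c'\,C^{1/3}(S_{\rm in}S_{\mathcal O})^{2/3}\,T^{2/3}.$$
*In this family $S,A=O(S_{\rm in}+S_{\mathcal O})$, all options terminate almost surely, and the SMDP is communicating.*

**Theorem 3.** *There are families with three options and one decision state that satisfy Asm. 1 and have the following properties.*

1. *For each $\eta>0$ and all large $T$: the options are timed, $S,A=O_\eta(\log T)$, $C=O_\eta(\log^2T)$, and every learner has worst-case regret at least $T^{8/9-\eta}$.*
2. *For all large $T$: the options are general, $S$, $A$ and $C$ are absolute constants, and every learner has worst-case regret at least $c'T$.*

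These theorems give the last three rows of the table in Sect. 1.

**Comparison to FSUCRL.** Thm. 1 contains no duration, diameter, condition number or $\mu^*$, and it does not depend on the number of options. An inner state that one option almost never reaches causes no difficulty if the scout reaches it. Bounds of order $\sqrt T$ remain better when $T$ is very large compared with all time scales. For Markov options, Prop. 2 in App. A obtains the better of the two guarantees without knowing which regime holds.

**Comparison to SUCRL.** There are families with Markov options and $S,A,C=O(\log T)$ on which STC has regret $\widetilde O(T^{2/3})$ and the following lower bounds hold (App. D.2).

- A learner that observes only the final state, duration and total reward of each call has worst-case regret at least $T/16-O(1)$.
- A learner that spends at most $n$ expected steps on the scout's options has worst-case regret at least $c'T/\sqrt n-O(1)$.

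In these families the scout's options are known in advance to be suboptimal. A good learner must therefore look inside options, and it must call bad options for a polynomial time in order to learn about other ones.

**Comparison to UCRL.** If all options are primitive actions, Asm. 1 bounds the diameter of the reachable part of the MDP by $2C$. Suppose that $S,A,C\le\log^3T$. Scouting for $\sqrt T$ steps finds the reachable states with high probability, and UCRL2 [15] then has regret $T^{1/2+o(1)}$. Two-armed bandits show that this is tight, which gives the first row of the table. The larger exponents are thus caused by temporal abstraction itself.

## 5 Hard Instances

All our instances offer a choice between paying for information and making a bet whose outcome lasts until time $T$. Paying for information leads to the exponent $2/3$, as in partial monitoring [17]. The rest of the rate depends on how much the options can amplify a small bias. We construct amplifiers that attain Eq. 1, up to a constant for Markov options and in the exponent of $T$ for timed options.

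In both constructions, every state $y$ has a deterministic action $\mathsf{go}(y)$. The learner can use these actions only through the options.

**Markov options.** The amplifier consists of two nested random walks. Random walks are the classical finite-memory tests of [16]. Fix integers $k,K\ge1$, a rate $\nu\in(0,1/2]\cup\{1\}$, a bias $\delta$, and $\lambda=\lceil2\log_2T\rceil$. The unknown parameter is $\theta=(\theta_i)_{|i|<k}\in\{\pm1\}^{2k-1}$. Besides $s_0$, there are three kinds of states.

- There are *outer sites* $j$ with $|j|<K$. These and $s_0$ are the decision states.
- There are *inner sites* $i$ with $|i|\le k$. Each site with $|i|<k$ has two actions $a=\pm1$. With probability $1-\nu$ the state does not change. Otherwise a *move* occurs, to $i\pm1$ with probability $(1\pm a\theta_i\delta)/2$.
- There are a *good* and a *bad lock*, each with states $0,\dots,\lambda+1$. The lock action sends $0$ to $1$, and it sends $u\in\{1,\dots,\lambda\}$ to $0$ or $u+1$ with equal probability.

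The lock action has reward 1 in the good lock. All other rewards are 0. There are three kinds of options.

- The *start option* goes from $s_0$ to outer site $0$ and stops.
- There is a *walk option* for every outer site $j$ and every vector $(a_i)\in\{\pm1\}^{2k-1}$. It goes to inner site $0$ and plays $a_i$ at site $i$ until it reaches $\pm k$. It then goes to outer site $j\pm1$ and stops. If that index would be $K$ (resp. $-K$), it instead enters the good (resp. bad) lock at $0$, plays the lock action until $\lambda+1$, goes to $s_0$ and stops.
- There is a *probe* for every pair $(x,a)$ used by a walk option. It goes from $s_0$ to $x$, plays $a$ until it leaves $x$, and returns to $s_0$. It stops only in $s_0$.

The scout calls the probes cyclically.

**Timed options.** The amplifier adapts the stack-free recursive majority of [12]. Fix an odd $k\ge3$, a depth $d$, and $\delta\le1/4$. The states are $s_0$, $\mathsf{good}$, $\mathsf{bad}$, and the pairs $(j,z)$ with level $0\le j\le d$ and $|z|\le k$. The action $\mathsf{flip}$ sends $(0,0)$ to $(0,\pm1)$ with probability $(1\pm\theta\delta)/2$, where $\theta=\pm1$ is unknown. Elsewhere it has no effect. To *wait* in $y$ is to play $\mathsf{go}(y)$. Waiting in $\mathsf{good}$ has reward 1, and all other rewards are 0.

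We define timed policies $\mathcal R_j$ of fixed length. The policy $\mathcal R_0$ is one flip. For $j\ge1$, the policy $\mathcal R_j$ has rounds $i=0,\dots,k^2-1$. Round $i$ has one slot for each $z\equiv i\pmod 2$ with $|z|<k$. The slot for $z$ has three parts.

1. State $(j,z)$ goes to $(j-1,0)$, and all other states wait.
2. The policy $\mathcal R_{j-1}$ is run.
3. Each state $(j-1,z')$ with $z'\ne0$ goes to $(j,z+\operatorname{sign}z')$, and all other states wait.

The timer identifies the slot, so the position $z$ does not have to be stored while $\mathcal R_{j-1}$ runs.

For $a=\pm1$, the *bet* $o_a$ goes to $(d,0)$ and runs $\mathcal R_d$. It then goes to $\mathsf{good}$ if its position has sign $a$, and to $\mathsf{bad}$ otherwise. It waits there for $T$ steps, returns to $s_0$ and stops.

The third option is a *tour*. It plays $\mathsf{go}(x)$ followed by $a$ for every state-action pair $(x,a)$, then returns to $s_0$ and stops. The pair $((0,0),\mathsf{flip})$ is listed twice, and the rewarding pair is listed last. The scout repeats the tour.

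## 6 Conclusions

Given a scout, Markov options can be learned at a cost that does not depend on how long they last. This supports the view in [3] that the inner structure and the overlap of options matter, and it measures what the Markov property is worth: a timer raises the minimax exponent from $2/3$ to $8/9$, and full memory raises it to $1$. For option discovery, the results suggest minimizing the cover time of transitions, a relative of the criterion used in [18]. For timed options we have matched only the exponent of $T$. Their optimal dependence on $C$, $S_{\rm in}$ and $S_{\mathcal O}$ remains open.

## A Assumptions

The two results in this appendix build on the proof of Thm. 1 in App. C.

**Learning without a scout.** Some assumption is needed, since the first option called may last beyond time $T$. A reset can replace the scout. The benchmark $V_T$ is unchanged.

**Proposition 1.** *Let the options be Markov or timed. Suppose that the learner can at any time spend one step to abort its call and return to $s_0$. Suppose also that, for an unknown $L$, each relevant transition is used within $L$ steps of $s_0$ with probability at least $1/L$ by some policy over options. Then a learner with no scout achieves regret $\widetilde O\big((S^2AL^2\kappa^2T^2)^{1/3}\big)$ for $T\ge\mathrm{poly}(S,A,L)$.*

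*Proof.* We use the exploration argument of [19], once for each power of two $h\le T^{1/10}$. Call a pair *known* after $n=128h^4(S+\ell)$ samples, and freeze its estimate at that point. With probability $1-O(1/T)$, all frozen estimates have $\ell_1$ error at most $1/(8h^2)$.

Consider $h$-step trajectories from $s_0$ that are halted on reaching an unknown pair. For every policy, their true and estimated laws differ by at most $1/(16h)$ in total variation. As long as some policy has estimated halting probability at least $1/(4h)$, run it for $h$ steps and reset. Each run plays an unknown pair with probability at least $1/(8h)$, and this can happen at most $SAn$ times. With probability $1-O(1/T)$, the loops for all $h$ therefore end within $O(S^2AT^{3/5}\ell)\le T^{2/3}$ steps.

When the loop for $h$ ends, every policy halts with true probability at most $5/(16h)$. For each triple $e$, let $\pi_{h,e}$ maximize the estimated probability of using $e$ before halting. If $L\le h<2L$ and $e$ is relevant, the true probability for $\pi_{h,e}$ is at least $(16-5-2)/(16h)\ge1/(2h)$.

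Now run STC with the following procedure as its scout. Choose the $h$ that has received the least time so far, draw $e$ uniformly, run $\pi_{h,e}$ for $h$ steps, and reset. After $t\ge T^{2/3}$ steps, each $h$ has had $\Omega(t/(h\log T))$ runs. A Chernoff bound gives Eq. 8 below for all $t\in[T^{2/3},T]$, with $C=O(S^2AL^2\log T)$ and probability $1-O(1/T)$. Returning to $s_0$ takes one step. Since the threshold $t_0$ of App. C is at least $T^{2/3}$, the proof there applies. ∎

**Keeping a $\sqrt T$ guarantee.** Let the options be Markov. For a reachable pair (state, running option) and a reachable decision state $x$, consider the minimal expected time until a call ends in $x$. Let $H$ be the largest of these times.

**Proposition 2.** *Let the options be Markov, let Asm. 1 hold, and let $\sqrt T\ge cC\kappa^2\ell$. Suppose that a learner $\mathfrak B$ has regret at most $F(H)$ for every horizon up to $T$, where $F$ is known and nondecreasing. Then a learner that knows neither $H$ nor $C$ achieves regret*
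$$O\Big(\sqrt T+\min\big\{F(4H),\,(C\kappa^2T^2\ell)^{1/3}\big\}\Big).$$

*Proof.* Run STC. By Eqs. 7 and 8, with probability $1-O(1/T)$ the empirical kernel at time $\lceil\sqrt T\rceil$ is $1/(6\kappa)$-close to $p$. Let $\widehat H$ be the value of $H$ for this kernel.

Minimal hitting times are attained by stationary deterministic policies. Under such a policy the chain has at most $S_{\rm in}(S_{\mathcal O}+1)\le2\kappa$ transient states. By the forest formula [20], a finite expected hitting time in a chain with $n$ transient states is a ratio of two polynomials in the transition probabilities, each with nonnegative coefficients and degree at most $n$. Since $(1+1/(6\kappa))^{4\kappa}\le2$, we get $\widehat H\in[H/2,2H]$.

If STC has not committed by its first return to $s_0$ after time $\max\{\sqrt T,F(2\widehat H)\}$, switch to $\mathfrak B$. Let $\sigma$ be the time at which scouting ends. After a switch, the regret is at most $\sigma+F(H)\le2\sigma$. Otherwise it is $O(\sigma)$ by Step 3 of App. C. Finally, $\sigma$ is at most $\sqrt T+\min\{F(4H),t_1\}+1$ plus one return time, where $t_1$ is defined in App. C. ∎

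## B Auxiliary Results and Proofs

### B.1 Proof of Lemma 2

The two kernels have the same support, so we may assume $0<q,q'<1$. Let $P_\alpha=(1-\alpha)P+\alpha P'$. Fix $\alpha\in[0,1]$ and let $q$ now denote the probability under $P_\alpha$. Let $h(v)$ be the same probability from node $v$. List the non-terminal nodes $v_1,\dots,v_N$ in topological order, and set
$$d_j=\mathbb P(v_j\text{ is visited})\sum_wP_\alpha(v_j,w)\,|h(w)-h(v_j)|.$$
Differentiating the sum over paths gives
$$\Big|\frac{dq}{d\alpha}\Big|=\Big|\sum_j\mathbb P(v_j\text{ is visited})\sum_w(P'-P)(v_j,w)\big(h(w)-h(v_j)\big)\Big|\le\varepsilon\sum_jd_j.\tag{2}$$

Let $Y_j$ be the value of $h$ at the first node of the path outside $\{v_1,\dots,v_j\}$. Then $(Y_j)$ is a martingale with $Y_0=q$ and $Y_N\in\{0,1\}$. For $x\in[0,1]$, define
$$u_j(x)=\mathbb E\min\{Y_j,x\},\qquad f_j=u_{j-1}-u_j.$$
Each $f_j$ is piecewise linear and vanishes at $0$ and $1$. It is nonnegative by Jensen's inequality, and $f_j(h(v_j))=d_j/2$. Set
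$$a_j=\int_0^1\frac{f_j(x)}x\,dx,\qquad b_j=\int_0^1xf_j'(x)^2\,dx.$$

**Step 1 (First potential).** Since $u_0(x)=\min\{q,x\}$ and $u_N(x)=qx$, we have $\sum_ja_j=q\log(1/q)$.

**Step 2 (Second potential).** Let $E_j=\int_0^1xu_j'(x)^2dx$, so that $E_0=E_N=q^2/2$. We have $u_j'(x)=\mathbb P(Y_j>x)\le q/x$. Integration by parts gives
$$E_{j-1}-E_j=b_j+2\,\mathbb E\int_0^{Y_j}xf_j'(x)\,dx=b_j+2\,\mathbb E\Big[Y_jf_j(Y_j)-\int_0^{Y_j}f_j\Big]\ge b_j-2qa_j.$$
Summing over $j$ gives $\sum_jb_j\le2q^2\log(1/q)$.

**Step 3 (Combining them).** By the Cauchy–Schwarz inequality,
$$2\max f_j^{3/2}\le\frac32\int_0^1f_j^{1/2}|f_j'|\le\frac32\sqrt{a_jb_j}.$$
Hence $d_j^3\le\frac92a_jb_j$, and Hölder's inequality gives $\sum_jd_j\le(9N)^{1/3}q\log^{2/3}(1/q)$. By Eq. 2, the derivative of $\log^{1/3}(1/q)$ in $\alpha$ is at most $\varepsilon(N/3)^{1/3}$ in absolute value. Integrating over $\alpha$ proves the lemma. ∎

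We will use the following consequence. If $\varepsilon(N\ell^2)^{1/3}\le1/5$, then
$$|q-q'|\le9\varepsilon(N\ell^2)^{1/3}\,q+e^{-\ell}.\tag{3}$$
This is clear when both probabilities are at most $e^{-\ell}$. Otherwise put $x=\varepsilon(N/3)^{1/3}\le\ell^{1/3}$. Lem. 2 gives
$$|\log(q/q')|\le(\ell^{1/3}+x)^3-\ell\le7\ell^{2/3}x\le5\varepsilon(N\ell^2)^{1/3}\le1.$$
Eq. 3 follows from $e^y-1\le(e-1)y$ on $[0,1]$.

### B.2 Proof of Lemma 1

We use a discrete form of Tanaka's formula. If real numbers satisfy $Z_{j+1}=Z_j+g_j+e_j$, then, with $\operatorname{sign}0=0$,
$$\sum_{j<n}\mathbf 1\{Z_j=0\}|g_j|\le|Z_n|-|Z_0|-\sum_{j<n}\operatorname{sign}(Z_j)\,g_j+\sum_{j<n}|e_j|.\tag{4}$$
Indeed, $|Z_{j+1}|-|Z_j|+|e_j|$ is at least $|g_j|$ when $Z_j=0$, and at least $\operatorname{sign}(Z_j)g_j$ otherwise.

We write the proof for horizon $T$. Shorter horizons are handled identically. Only reachable states and reachable pairs (state, option) are considered.

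**Step 1 (Setup).** Let $V'_n(x)$ be the optimal $n$-step value of decision state $x$ under $p'$, with $V_0'=0$ in every state. Since rewards lie in $[0,1]$, we have $0\le V'_{n+1}-V'_n\le1$.

Run the optimal policy for $p'$ in the MDP with kernel $p$. Call $i$ starts at time $t_i$ in state $x_i$, lasts $\tau_i$ steps, and collects a sum $R_i$ of mean rewards. The last call is cut at time $T$. Define
$$Y_i=V'_{T-t_i}(x_i),\qquad G_i=R_i+Y_{i+1}-Y_i,$$
$$B=\mathbb E\sum_i\big|\mathbb E[G_i\mid\mathcal F_{t_i}]\big|,\qquad W=\mathbb E\sum_i|G_i|.$$
Under $p'$, each $G_i$ would have conditional mean zero. Since $\sum_iG_i=\sum_iR_i-V'_T(s_0)$, the policy collects at least $V_T'(s_0)-B$. We will show that
$$B\le54\varepsilon\kappa T+2\quad\text{whenever }\varepsilon\kappa\le1/18.\tag{5}$$
Exchanging $p$ and $p'$ then gives $V'_T(s_0)\ge V_T-54\varepsilon\kappa T-2$, and the lemma follows. For $\varepsilon\kappa>1/18$ the lemma is trivial.

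**Step 2 (Across calls).** Fix a decision state $x$ and let $Z_i=Y_i-V'_{T-t_i}(x)$. This is zero when $x_i=x$, and it is zero at time $T$. Its increment is $G_i+e_i$, where $e_i$ is a difference of two numbers in $[0,\tau_i]$. Eq. 4 gives $\mathbb E\sum_i\mathbf 1\{x_i=x\}|G_i|\le B+T$. Summing over $x$ gives
$$W\le S_{\mathcal O}(T+B).\tag{6}$$

**Step 3 (Inside Markov options).** Let $Q'_n(s,o)$ be the optimal $n$-step value under $p'$ when $o$ is about to act in $s$. Again $0\le Q'_{n+1}-Q'_n\le1$. Let $o_t$ be the option that acts at time $t$, and define
$$U_t=Q'_{T-t}(s_t,o_t),\qquad g_t=r(s_t,a_t)+U_{t+1}-U_t,\qquad w=\mathbb E\sum_{t<T}|g_t|,$$
with $U_T=0$. The policy is greedy, so $U_{t_i}=Y_i$, and $G_i$ is the sum of the $g_t$ over call $i$.

Given $\mathcal F_t$, the variable $g_t$ is a function of the next state and of the termination decision. It has mean zero under $p'$. Closeness therefore gives $|\mathbb E[g_t|\mathcal F_t]|\le\varepsilon\,\mathbb E[|g_t|\,|\mathcal F_t]$. In particular, $B\le\varepsilon w$.

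List the reachable inner states of each option $o$ as $s^1_o,\dots,s_o^{S_{\rm in}}$, with repetitions if needed. Fix $j\le S_{\rm in}$. During call $i$, apply Eq. 4 to
$$Z_t=U_t-Q'_{T-t}(s^j_{o_{t_i}},o_{t_i}),\qquad t_i\le t\le t_{i+1}.$$
Here $|e_t|\le1$, and the boundary term is at most $|G_i|+\tau_i$. Summing over calls and taking expectations gives
$$\mathbb E\sum_t\mathbf 1\{s_t=s^j_{o_t}\}|g_t|\le W+2T+\varepsilon w.$$
Now sum over $j$ and use Eq. 6:
$$w\le S_{\rm in}\big(S_{\mathcal O}(T+\varepsilon w)+2T+\varepsilon w\big)\le\kappa(3T+2\varepsilon w).$$
Thus $w\le6\kappa T$ and $B\le6\varepsilon\kappa T$, which proves Eq. 5 for Markov options.

**Step 4 (Inside timed options).** Condition on $\mathcal F_{t_i}$. Then $G_i$ is a linear combination of the indicators of at most $2ST$ events of two types.

- The call has made $u$ steps and acts next in $s$. The coefficient is the mean reward of that step.
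- The call ends, or is cut, in $s$ after exactly $u$ steps. The coefficient is $V'_{T-t_i-u}(s)-Y_i$.

Each event is an absorption event in the acyclic graph of pairs (timer, inner state), with at most $uS_{\rm in}$ non-terminal nodes. The kernels induced on this graph by $p$ and $p'$ satisfy the hypothesis of Lem. 2. Eq. 3 applies because $\varepsilon\kappa\le1/18$.

Put $\gamma=9\varepsilon(S_{\rm in}\ell^2)^{1/3}$. All coefficients are at most $T$ in absolute value, and $2ST^2e^{-\ell}\le1/T$. Hence
$$\begin{aligned}\big|\mathbb E[G_i|\mathcal F_{t_i}]\big|&\le\gamma\,\mathbb E\big[\tau_i^{1/3}(R_i+|Y_{i+1}-Y_i|)\,\big|\,\mathcal F_{t_i}\big]+1/T\\&\le\gamma\,\mathbb E\big[\tau_i^{1/3}(|G_i|+2\tau_i)\,\big|\,\mathcal F_{t_i}\big]+1/T.\end{aligned}$$

The process $M_i=Y_i+\sum_{j<i}R_j$ lies in $[0,T]$ and satisfies $M_{i+1}^2-M_i^2=G_i^2+2M_iG_i$. So $\mathbb E\sum_iG_i^2\le T^2+2TB\le(T+B)^2$. By Hölder's inequality and Eq. 6,
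$$\mathbb E\sum_i\tau_i^{1/3}|G_i|\le T^{1/3}\,W^{1/3}\Big(\mathbb E\sum_iG_i^2\Big)^{1/3}\le(S_{\mathcal O}T)^{1/3}(T+B).$$
Also $\sum_i\tau_i^{4/3}\le T^{4/3}$, and there are at most $T$ calls. Therefore $B\le9\varepsilon\kappa(3T+B)+1$. Since $9\varepsilon\kappa\le1/2$, Eq. 5 follows. ∎

## C Regret Proof

If $\kappa T<64C^{3/2}\ell$, the regret is at most $T\le64C^{3/2}\ell$. It therefore suffices to prove the first claim of Thm. 1. Let
$$t_0=(\kappa^2T^2\ell)^{1/3}\ge16C\ell,\qquad t_1=2C^{1/3}t_0.$$

**Step 1 (Relative confidence intervals).** Attach an i.i.d. sequence of outcomes to each state-action pair. Let $N$ count a successor of probability $q$ among the first $n$ outcomes. By the Bernstein and Hoeffding inequalities and a union bound, with probability at least $1-1/T$,
$$|N-nq|\le\sqrt{2nq\ell}+\ell\qquad\text{and}\qquad|\widehat r-r|\le\sqrt{\ell/n}$$
for all pairs, all successors and all $n\le T$.

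The first inequality implies $|\sqrt N-\sqrt{nq}|\le2\sqrt\ell$. Moreover, $(1-x)^{-2}\le1+3x$ for $0\le x\le1/5$. So if every relevant transition has been seen at least $m\ge100\ell$ times, then on the relevant pairs
$$\widehat p\text{ is }6\sqrt{\ell/m}\text{-close to }p\qquad\text{and}\qquad|\widehat r-r|\le\sqrt{\ell/m}.\tag{7}$$

**Step 2 (Length of scouting).** Imagine that the scout runs forever, and cut time into blocks of $C$ steps. Among the first $n$ blocks, the number that contain a given relevant transition stochastically dominates a $\mathrm{Binomial}(n,1/2)$ variable. It is therefore below $n/4$ with probability at most $e^{-n/8}$. Hence, with probability at least $1-1/T$, all relevant transitions and all $t\in[16C\ell,T]$ satisfy
$$N_t(s,a,s')\ge\frac t{8C}.\tag{8}$$

Since $m_t\le t$, the test cannot succeed before $t_0$. Under Eq. 8, every relevant transition has thus been seen when it succeeds, and $m_\sigma$ is the smallest count among all of them. Under Eq. 8 we also have $t^2m_t\ge\kappa^2T^2\ell$ for all $t\in[t_1,T]$. So $\sigma$ is at most $\lceil t_1\rceil$ plus the time until the next call ends in $s_0$. That extra time has mean at most $2C\le t_0$.

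**Step 3 (Loss after committing).** Assume that the events of Steps 1 and 2 hold up to time $\sigma$, and condition on the history at that time. We claim that the regret is at most $c\sigma$. This is clear if $\sigma=T$. Otherwise the test gives $\kappa T\sqrt{\ell/m_\sigma}\le\sigma$.

If $m_\sigma<100\ell$, then $T\le10\sigma$ and the claim holds. If $m_\sigma\ge100\ell$, apply Lem. 1 with rewards $\widehat r$ and use Eq. 7. The committed policy collects at least
$$V_{T-\sigma}-648\,\kappa T\sqrt{\ell/m_\sigma}-2T\sqrt{\ell/m_\sigma}-4.$$
Since $V_{T-\sigma}\ge V_T-\sigma$, the claim holds again.

The failure events contribute at most 2 to the regret. Altogether $\Delta(\mathrm{STC},T)=O(t_1)$. ∎

## D Lower Bound Proofs

We draw $\theta$ uniformly and bound the average regret. The posterior of $\theta$ is always a product measure. Let $\bar\theta$ be the posterior mean of one coordinate. Observing $x=\pm1$ with likelihood $(1+\theta\delta x)/2$ changes $\bar\theta$ by $\delta x(1-\bar\theta^2)/(1+\delta\bar\theta x)$. This martingale increment has variance $\delta^2(1-\bar\theta^2)^2/(1-\delta^2\bar\theta^2)\le\delta^2$. Therefore, at any stopping time,
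$$\mathbb E\,\bar\theta^2\le\delta^2\,\mathbb E[\text{number of observations of this coordinate}].\tag{9}$$

### D.1 Proof of Theorem 2

Use the first construction of Sect. 5. Put $w=kK$ and $C_0=k/\nu$, and assume $\delta w\le1/8$. Let $\sigma$ be the time of the first call to the start option, with $\sigma=T$ if there is none.

The *bet* is the period from that call until a lock is entered. If necessary we continue it past time $T$ with arbitrary choices. The bet is *won* if the lock is the good one. The end of a lock is reached within $T$ steps with probability at most $T2^{-\lambda}\le1/T$.

**Step 1 (Lengths of the walks).** The following bounds hold for every $\theta$ and every choice of options, by optional stopping.

- A move increases $i^2$ in expectation by an amount in $[1-2\delta k,1+2\delta k]$. A call therefore makes between $k^2/2$ and $2k^2$ expected moves. The upper bound holds from any inner site.
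- A call consequently changes $j$ by at most $2\delta k$ in expectation. It increases $j^2$ in expectation by an amount in $[1/2,3/2]$. The bet therefore makes between $K^2/2$ and $2K^2$ expected calls to walk options. The upper bound holds from any outer site.
- The distance to a fixed inner site $i$ increases by 1 at each move from $i$. At other moves its drift is at least $-\delta$. So the rest of any call makes at most $2k+2\delta k^2\le3k$ expected moves from $i$.

The bet thus has between $w^2/4$ and $4w^2$ expected moves. From any time on, it has at most $3k(1+2K^2)\le9w^2/k$ expected remaining moves from a given inner site. Its expected duration is at most $1+4K^2+4w^2/\nu\le9w^2C_0$.

**Step 2 (The benchmark).** The position $(j+i/k)/K$ starts at $0$ and ends at $\pm1$. A move with action $a$ from site $i$ changes it by $a\theta_i\delta/w$ in expectation. Betting at once with $a_i=\theta_i$ therefore wins with probability at least $1/2+\delta w/8$. Hence
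$$V_T\ge\frac T2+\frac{\delta wT}8-9w^2C_0-1.$$

**Step 3 (The learner).** A rewarded probe lasts three steps and earns 1 at its second step. So the learner collects at most $(\sigma+1)/3$ before time $\sigma$. Given the learner's observations, a move changes the position by $a\bar\theta_i\delta/w$ in expectation. Its average reward is therefore at most
$$\mathbb E\Big[\frac{\sigma+1}3+(T-\sigma)\mathbf 1\{\text{won}\}\Big]+1\le\frac T2-\frac{\mathbb E\sigma}6+2+\frac{\delta T}{2w}\,\mathbb E\sum_{\text{moves of the bet}}|\bar\theta_i|.$$
In the sum, $i$ is the site of the move and $\bar\theta_i$ is taken just before it.

Bound $|\bar\theta_i|$ by its running maximum. Each increment of that maximum is counted once for every later move of the bet from $i$, hence at most $9w^2/k$ times in conditional expectation. Up to the end of the bet there are at most $\nu\,\mathbb E\sigma+4w^2$ expected moves in total. Doob's $L^2$ inequality, the Cauchy–Schwarz inequality and Eq. 9 give
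$$\mathbb E\sum_{\text{moves of the bet}}|\bar\theta_i|\le\frac{18w^2}k\sum_i\big\|\bar\theta_i^{\rm final}\big\|_2\le\frac{18w^2}k\,\delta\sqrt{2k(\nu\,\mathbb E\sigma+4w^2)}.$$
Combining this with Step 2, the average regret is at least
$$\frac{\delta wT}8+\frac{\mathbb E\sigma}6-13\delta^2wT\sqrt{\mathbb E\sigma/C_0}-26\delta^2w^2T-12w^2C_0.\tag{10}$$

**Step 4 (Parameters).** Take $k=\lfloor S_{\rm in}/8\rfloor$ and $K=\lfloor S_{\mathcal O}/2\rfloor$. There are $2K\le S_{\mathcal O}$ decision states. Each option has at most $2k+2\lambda+6\le S_{\rm in}$ inner states. All options terminate almost surely, and the decision states communicate.

From any point, the scout completes its current cycle and one more in expected time $O(k/\nu+K+\lambda)$. A full cycle contains any given relevant transition with probability at least $1/4$. By Markov's inequality, Asm. 1 holds for every $C\ge c_1(k/\nu+K+\lambda)$, where $c_1$ is an absolute constant. Take $\nu=2c_1k/C$. When $c$ is large, $\nu\le1/2$ and the prescribed $C$ is valid. Also $C_0=C/(2c_1)$.

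Let $\xi=(C_0w^2/T)^{1/3}$, which is at most $1/100$ when $c$ is large. Take $\delta=\xi/(20w)$. Whatever the value of $\mathbb E\sigma$, the second and third terms of Eq. 10 sum to at least $-254\,\delta^4w^2T^2/C_0\ge-0.032\,\delta wT$. Eq. 10 is therefore at least
$$\xi T\,(0.0046-0.065\,\xi-12\,\xi^2)\ge\frac{\xi T}{400}=\frac{(C_0w^2T^2)^{1/3}}{400}.\qquad∎$$

### D.2 Restricted Learners

Take $k=K=\nu=1$, so that $S,A,C=O(\log T)$.

The final state, duration and reward of a probe do not depend on $\theta$. A learner that sees only these quantities wins its first bet with average probability $1/2$, so its average reward is at most $T/2+2$. With $\delta=1/8$ we have $V_T\ge9T/16-O(1)$. This proves the first claim in Sect. 4.

For the second claim, suppose that $\mathbb E\sigma\le n$, where $n\ge1$. Take $\delta=1/(700\sqrt n)$. Eq. 10 is then at least $\delta T(1/8-39/700)-12$.

### D.3 Proof of Theorem 3

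Use the second construction of Sect. 5. We say that a random sign has *bias* $b$ if it equals $\theta$ with probability $(1+b)/2$.

**Step 1 (One level).** Consider a walk from $0$ with independent steps of bias $b\ge0$, stopped on reaching $\pm k$ or after $k^2$ steps. Let $\tau$ be its length and $Z$ its endpoint. Since $k$ is odd, $Z\ne0$. We claim that $\operatorname{sign}Z$ has bias at least $\frac38\min\{1,kb\}$.

By symmetry we may take $\theta=1$. A path that ends at $z>0$ is $\big(\frac{1+b}{1-b}\big)^z$ times as likely as its mirror image. This has two consequences. First, $\mathbb E[Z_t\mathbf 1\{\tau>t\}]\ge0$ for every $t$, which gives $\mathbb EZ^2\ge\mathbb E\tau\ge k^2\,\mathbb P(|Z|<k)$. Since also $\mathbb EZ^2\ge k^2\,\mathbb P(|Z|=k)$, we get $\mathbb E|Z|\ge\mathbb EZ^2/k\ge k/2$. Second,
$$\mathbb E\operatorname{sign}Z=\mathbb E\tanh(|Z|\operatorname{artanh}b)\ge\frac{\mathbb E|Z|}k\tanh(kb)\ge\frac38\min\{1,kb\},$$
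where we used the concavity of $\tanh$ on $[0,\infty)$ and $\tanh1\ge3/4$.

**Step 2 (Recursion).** By induction, $\mathcal R_j$ leaves every state of level above $j$ unchanged. When it is started at $(j,0)$, it performs the walk of Step 1, with steps given by independent runs of $\mathcal R_{j-1}$. Indeed, a position with $|z|<k$ moves in its own slot. It then has the opposite parity, so it does not move again in that round.

The length $n_j$ of $\mathcal R_j$ satisfies $n_0=1$ and $n_j\le k^3(n_{j-1}+2)$. Hence $n_d\le4k^{3d}$. With $g=(3k/8)^d$, the sign produced by $\mathcal R_d$ has bias $b\ge\min\{3/8,g\delta\}$.

**Step 3 (Regret).** Asm. 1 holds with $C$ equal to twice the length of the tour, which is $O(SA)$. Suppose that a bet reaches $\mathsf{good}$ or $\mathsf{bad}$ after exactly $n\le T/2$ steps, and let $T'=T-n$. Then $V_T\ge T'(1+b)/2$.

Let $\sigma$ be the time of the first bet, with $\sigma=T$ if there is none. The tours earn at most $\sigma/8$. For $0\le\sigma\le T$ we have $\sigma/8+(T'-\sigma)_+/2\le T'/2-\sigma/8$, as can be checked at the endpoints by convexity. Given the history, a bet reaches $\mathsf{good}$ with probability at most $(1+b|\bar\theta_\sigma|)/2$. The average regret is therefore at least
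$$\frac{\mathbb E\sigma}8+\frac{bT'}2\big(1-\mathbb E|\bar\theta_\sigma|\big).$$
By Eq. 9, $\mathbb E|\bar\theta_\sigma|\le\min\{1,\delta\sqrt{\mathbb E\sigma}\}$. Distinguishing whether $\delta\sqrt{\mathbb E\sigma}\le1/2$, we find that the average regret is at least
$$\min\Big\{\frac{bT}8,\ \frac1{32\delta^2}\Big\}.\tag{11}$$

**Step 4 (Timed options).** Let $d$ be the largest integer with $4k^{3d}+2\le T/2$, and take $\delta=(gT)^{-1/3}$. Since $g\le T^{1/3}$, we have $g\delta\le3/8$ and $\delta\le1/4$ for large $T$. Eq. 11 is then at least $(gT)^{2/3}/32$.

Moreover $g=\Omega_k(T^{\alpha/3})$ with $\alpha=\log(3k/8)/\log k$. The regret is therefore $\Omega_k(T^{2/3+2\alpha/9})$, and $\alpha\to1$ as $k\to\infty$. Choosing $k$ large enough in terms of $\eta$ proves the first claim, with $S,A=O(kd)=O_\eta(\log T)$.

**Step 5 (General options).** Keep only the six states $s_0$, $\mathsf{good}$, $\mathsf{bad}$, $(0,0)$ and $(0,\pm1)$. Let $k$ be the largest odd integer with $2k^2+1\le T/2$, and take $\delta=1/k$. A bet now makes $k^2$ flips, using two steps for each, and computes the sign of Step 1 from its own history. Then $b\ge3/8$, and Eq. 11 is at least $\min\{3T/64,\,k^2/32\}=\Omega(T)$. ∎
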